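# How Many Coordinates Does a Neuron Need in the Mean Field Limit of Three-Layers Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a very wide network, do the incoming weights of a neuron determine its outgoing weights? Nguyen's mean field formalism supposes that they do, possibly together with further coordinates carried by the neuron. Later rigorous theories instead retain all $d$ coordinates of its initial weight. We show that, in the worst case, none of these can be saved.

We consider three-layers tanh networks with input dimension $d\ge2$, an output bias and a Huber-type loss. The initialization is bounded and i.i.d., with a symmetric density in the first layer, nonzero means in the other two, and an output weight law of infinite support. With $d$ spare bounded coordinates, the formalism has a regular solution for every finite data set and all time. With fewer, there is a finite data set for which it has none. We also bound from below the error of approximate descriptions. Both lower bounds come from one construction: plain SGD on a fixed finite data set, chosen independently of the widths, can bring most first-layer weights close to any prescribed odd function of their initial values.

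## 1 Introduction

The mean field (MF) limit of a two-layers network is a closed equation for the law of the current weights of one neuron [MMN18, CB18]. Nguyen [Ngu19] proposed a description of the same kind for multilayer networks. A first-layer neuron is represented by its current incoming weight $w\in\mathbb R^d$ and, in the general version, by a further vector $\theta\in\mathbb R^q$. Its outgoing weights enter through their conditional expectation $f(\theta,w)$, which obeys a transport equation.

The rigorous theories that followed index a neuron by its initial condition, or by an abstract label that determines it. For an i.i.d. initialization this amounts to taking $\theta$ to be the initial weight, so that $q=d$ and the argument $w$ becomes superfluous. Can the current weight do at least part of the work?

We show that in general it cannot. Training can make the first-layer weights almost anything, while the outgoing weights keep a $d$-dimensional record of where each neuron started.

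### 1.1 Notations, definitions and conventions

We write $\sigma=\tanh$, $x\cdot x'$ for the Euclidean inner product, and $e_1,\dots,e_d$ for the standard basis. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$, where $\pi$ is the initial law of an output weight. A *data set* is a finitely supported probability measure on $\mathbb R^d\times\mathbb R$. The flow of a vector field $Y$ is $e^{tY}$, and $[Y,Z]=DZ\,Y-DY\,Z$. Constants $c,C>0$ may change between lines.

### 1.2 A motivating example: crossing neurons

The velocity of a first-layer neuron depends on its outgoing weights, much as that of a particle depends on its momentum. A scalar caricature is $\dot w=a$, $\dot a=w$. If $a=f^t(w)$ for all neurons, then
$$\partial_tf+f\,\partial_wf=w .$$
Starting from $f^0(w)=-2w$, the trajectories $w_t=w_0(\cosh t-2\sinh t)$ all meet when $\tanh t=1/2$, and $f$ ceases to exist.

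Here one more coordinate, namely $a$, repairs the description. In a network, however, the outgoing weights form a function on the second layer. Crossings alone do not tell us whether the repair costs one coordinate or many.

### 1.3 Contributions

All results are for the setting of Section 2.1.

- We construct data sets that drive the first layer close to any prescribed odd map in measure, and close to any *deformation of the identity* in $C^m$. The targets need not be injective (Theorem 1, Corollary 2).
- We prove that, in the worst case over data sets, exactly $d$ spare coordinates are needed for the formalism of [Ngu19] to have a regular solution (Theorem 3(a), Corollary 4).
- We show that the obstruction is stable. For every $\Lambda$ there is an open family of data sets on which each $\Lambda$-Lipschitz description with $q<d$ coordinates in $[0,1]$ errs by at least $c\Lambda^{-q/(d-q)}$ on half of the neurons. If the coordinates are continuous in the initial weight, at least $d/2$ can be needed even with no regularity imposed on $f$ (Theorem 3(b),(c)).

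### 1.4 Outline

Section 2 describes the network and its limit, states the results and derives them from Theorem 1. Section 3 proves Theorem 1. Appendix A connects the limit with SGD on finite networks.

### 1.5 Related works

Rigorous multilayer MF limits are due to Araújo, Oliveira and Yukimura [AOY19], Sirignano and Spiliopoulos [SS19], Nguyen and Pham [NP20, PN21], and Fang, Lee, Yang and Zhang [FLYZ20]. Our Eq. (2) is a system of this type, and the sufficiency of $d$ coordinates is essentially theirs. When the first layer is frozen, a closed transport equation is available [CVB22]. We know of no published lower bound on the number of coordinates when all layers are trained.

Our use of Lie brackets follows geometric control theory, in particular work on diffeomorphisms and ensembles [AC09, AS20, CLT19]. In its applications to learning, the weights are the controls and the inputs are moved. Here the data set is the control, and the moving neurons interact. The Lie algebra of a network's gradient fields was used in [MGP23] to count conservation laws. The universality theorems for gradient descent in [AbS20, Wel20] design the network and its initialization, while iterative machine teaching [LDH+17] chooses the order of the examples. We fix the network and the initial law, and draw examples i.i.d.

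## 2 Neuronal representation in three-layers fully-connected networks

### 2.1 Setting: A three-layers network

**Forward pass.** For $x\in\mathbb R^d$, $d\ge2$, let
$$\hat y_n(x)=b+\frac1{n_2}\,\boldsymbol\beta\cdot\sigma\Big(\frac1{n_1}\boldsymbol W_2\,\sigma(\boldsymbol W_1x)\Big).$$
This is the network of [Ngu19, Section 2] with an output bias, which [Ngu19, Section 3] allows.

**Learning dynamics.** Each SGD step uses an independent sample from a data set $\mathcal P$. The learning rates of $\boldsymbol W_1,\boldsymbol W_2,\boldsymbol\beta,b$ are $\alpha n_1,\alpha n_1n_2,\alpha n_2,\alpha$. The loss is $\ell(\hat y-y)$, where $\ell'$ is Lipschitz, $|\ell'|\le1$ and $\ell'(\pm\infty)=\pm1$. The Huber and log-cosh losses are examples.

**Initialization.** We take $b=0$ and draw the three layers independently.

- The rows $u_i$ of $\boldsymbol W_1$ are i.i.d. from a law $\rho$ on $\{|u|\le R\}$. It is invariant under $u\mapsto-u$ and has a bounded density that is positive on some ball.
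- The entries of $\boldsymbol W_2$ are i.i.d. and bounded, with mean $\mu\ne0$. They may be constant.
- The entries $v_j$ of $\boldsymbol\beta$ are i.i.d. from a law $\pi$ with nonzero mean and compact infinite support $I$.

The Gaussian weight laws in the experiments of [Ngu19] satisfy these conditions after symmetric truncation at any level.

### 2.2 Mean field limit

Let $U=\{|u|\le R+1\}$ and fix $m\geq1$. A *state* is an element $S=(w,a,\beta)$ of the Banach space
$$E=C^m(U;\mathbb R^d)\times C^m(U;C(I))\times C(I).$$
Here $w(u)$ is the weight of the neuron that started at $u$, and $a(u)$ is the function giving its mean outgoing weights. We write $\mathbb E$ for the average over $u\sim\rho$.

**Forward pass.** Put $h_x=\mathbb E[a\,\sigma(w\cdot x)]\in C(I)$ and $g(x)=\langle\beta,\sigma(h_x)\rangle$. The output is $b+g(x)$.

**Backward pass.** The scaled gradient of $g(x)$ is the smooth vector field
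$$X_x(S)=\Big(\langle a,\beta\sigma'(h_x)\rangle\,\sigma'(w\cdot x)\,x,\quad \sigma(w\cdot x)\,\beta\sigma'(h_x),\quad \sigma(h_x)\Big).\tag{1}$$
It is Lipschitz on bounded subsets of $E$, and $X_{-x}=-X_x$.

**Evolution dynamics.** Starting from $S_0=(u,\mu,v)$ and $b_0=0$,
$$\dot S=-\mathbb E_{\mathcal P}\big[\ell'(b+g(x)-y)\,X_x(S)\big],\qquad \dot b=-\mathbb E_{\mathcal P}\big[\ell'(b+g(x)-y)\big].\tag{2}$$
We shall use two facts.

**(F1)** Solutions of $\dot S=\sum_jc_j(t)X_{x_j}(S)$ exist for all time, with bounds depending only on the initial state, the $x_j$, the time and $\sup|c_j|$. Indeed, Eq. (1) bounds $\beta$, then $a$, then $w$. Each derivative in $u$ solves a linear equation whose forcing involves only lower derivatives. In particular, solutions of (2) depend continuously on the atoms and masses of $\mathcal P$.

**(F2)** The map $u\mapsto(w_t(u),a_t(u))\in\mathbb R^d\times L^2(\pi)$ is a smooth injective immersion. Indeed, once the solution is given, this pair is the trajectory from $(u,\mu)$ of one time-dependent smooth vector field on $\mathbb R^d\times L^2(\pi)$. This also defines it for all $u\in\mathbb R^d$.

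**The formal system.** Let each first-layer neuron carry $q$ *spare coordinates* $\theta\in[0,1]^q$, which its activation ignores. The joint law of $(\theta,u)$ is arbitrary, with marginal $\rho$. The formalism of [Ngu19] writes $f^t(\theta,w)$ in place of $a_t(u)$ in (1)–(2). The equation for $a$ becomes
$$\partial_tf^t+G_w\cdot\nabla_wf^t=G_f,\qquad f^0\equiv\mu,\tag{3}$$
where $G_w$ and $G_f$ are the resulting velocities of $w$ and $a$. A solution on $[0,T]$ is *regular* if $f$ is $C^1$ in $(t,\theta,w)$, and $f,\nabla_\theta f,\nabla_wf$ are bounded uniformly in $v$. We require (3) only on the support of the law of $(\theta,w_t)$, since no other values affect the output.

### 2.3 The results

Fix an annulus $A=\{r\le|u|\le R\}$ with $0<r<R$. A *deformation of the identity* is a smooth odd map $\Psi:A\to\mathbb R^d\setminus\{0\}$ that is joined to the identity by a smooth path of such maps.

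**Theorem 1.** *Given $A$ and $m$, there are $a^*\in C^m(U;C(I))$ and $c>0$ with*
$$\|a^*(u)-a^*(u')\|\ge c\min(|u-u'|,|u+u'|)\qquad(u,u'\in A)\tag{4}$$
*such that the following holds. For every deformation of the identity $\Psi$ and every $\epsilon>0$, there are a data set and a time $T$ for which*
$$\|w_T-\Psi\|_{C^m(A)}+\|a_T-a^*\|_{C^m(U)}\le\epsilon .$$
*Suppose the path to $\Psi$ depends continuously, in $C^{m+1}([0,1]\times A)$, on a parameter in a compact metric space. Then $T$ and the atoms can be chosen independently of the parameter, with masses continuous in it.*

**Corollary 2.** *For every odd measurable $\Psi:\mathbb R^d\to\mathbb R^d$ and $\epsilon>0$, there are a data set and a time $T$ with the following property. With probability tending to one as $n_1,n_2\to\infty$ and $\alpha\to0$, after $\lfloor T/\alpha\rfloor$ SGD steps, the $i$-th row of $\boldsymbol W_1$ is within $\epsilon$ of $\Psi(u_i)$ for all but $\epsilon n_1$ indices $i$.*

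For a Lipschitz map $f:[0,1]^q\times\mathbb R^d\to L^2(\pi)$, define
$$\operatorname{err}_f(u)=\min_{\theta\in[0,1]^q}\|a_T(u)-f(\theta,w_T(u))\|.$$
The minimum covers every way of assigning the coordinates. They may be random or discontinuous, evolve in time, and depend on the data.

**Theorem 3.**

*(a) There are a data set and a time $T$ such that, for every $q<d$ and every Lipschitz $f$, we have $\rho(\operatorname{err}_f>0)>0$.*

*(b) There is $c_0>0$, depending only on the initialization, such that for every $\Lambda\ge1$ some data set and time $T$ give*
$$\rho\big(\operatorname{err}_f>c_0\Lambda^{-q/(d-q)}\big)\ge\tfrac12$$
*for all $q<d$ and all $\Lambda$-Lipschitz $f$. On the same data set, $q=d$ permits zero error with a Lipschitz constant independent of $\Lambda$.*

*(c) There are a data set and a time $T$ such that, if $q<d/2$ and $\theta:\operatorname{supp}\rho\to\mathbb R^q$ is continuous, then $a_T$ is not a function of $(\theta,w_T)$ on $\operatorname{supp}\rho$.*

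*Statements (b) and (c) persist under small perturbations of the atoms and masses.*

**Corollary 4.** *With $q=d$ and a suitable law of $(\theta,u)$, the formal system has a regular solution for every data set and every $T$. For the data set and time of Theorem 3(a), it has none when $q<d$, whatever the law of $(\theta,u)$.*

### 2.4 From Theorem 1 to the lower bounds: a derivation

We specify odd maps on the half-space $\mathbb H=\{u\cdot e_1>0\}$ only, and take $r$ small enough that $A$ contains the balls used below. A smooth map $\mathbb H\to\mathbb H$ that is the identity near $\partial\mathbb H$ gives a deformation of the identity, by linear interpolation. Fix a closed ball $B\subset\mathbb H$ on which the density of $\rho$ is positive.

**Derivation of Theorem 3(a).**

*Step 1: an exactly flat point.* Let $u_0$ be the center of $B$. Let $0\le\chi\le1$ be a cutoff supported in $B$ and equal to one near $u_0$. Let $K$ be the unit ball in the space of polynomial maps $p:\mathbb R^d\to\mathbb R^d$ of degree at most $d$ that vanish at $u_0$. For small $\eta>0$, the maps
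$$\Psi_p(u)=u+\chi(u)\big(u_0-u+\eta p(u)\big),\qquad p\in K,$$
send $\mathbb H$ to $\mathbb H$.

Apply Theorem 1 to this family with $m=d+1$. Let $J(p)$ be the Taylor polynomial of degree $d$ of $w_T-w_T(u_0)$ at $u_0$. Then $J$ is continuous, and $|J(p)-\eta p|\le\eta$ when $\epsilon$ is small. By Brouwer's theorem, $p\mapsto p-J(p)/\eta$ has a fixed point in $K$. For the corresponding data set $J=0$, so
$$|w_T(u)-w_T(u_0)|\le C|u-u_0|^{d+1}.\tag{5}$$
Since $Dw_T(u_0)=0$, (F2) shows that $Da_T(u_0)$ is injective. Hence
$$\|a_T(u)-a_T(u')\|\ge c|u-u'|\qquad\text{for $u,u'$ near }u_0.\tag{6}$$

*Step 2: counting.* Suppose $\operatorname{err}_f=0$ almost everywhere. By continuity it vanishes on $B$. Choose a minimizer $\theta(u)$ for each $u\in B$. For small $s$, cover $[0,1]^q$ by $Cs^{-(d+1)q}$ cubes of side $s^{d+1}$. By (5), (6) and the Lipschitz property, the points with $|u-u_0|\le s$ whose $\theta(u)$ lies in a given cube form a set of diameter at most $Cs^{d+1}$. Comparing volumes gives
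$$s^d\le Cs^{(d+1)(d-q)}.$$
This fails as $s\to0$ if $q<d$. ∎

**Derivation of Theorem 3(b).** Fix $r$ so that $A_+=A\cap\{u\cdot e_1\ge r\}$ has mass at least $3/8$. Choose a deformation $\Psi$ equal to $e_1$ on $A_+$. Apply Theorem 1 with $m=1$ and $\epsilon=c_0\Lambda^{-d}/2$, where $c_0\le1$. Write $s=c_0\Lambda^{-q/(d-q)}$, so that $2\Lambda\epsilon\le s$.

If $u\in\pm A_+$ and $\operatorname{err}_f(u)\le s$, then $a^*(u)$ is within $3s$ of $f([0,1]^q\times\{\pm e_1\})$. This remains true with $2\epsilon$ in place of $\epsilon$, which covers perturbed data. The latter set is covered by $C(\Lambda/s)^q$ balls of radius $s$. By (4) and the bounded density, the $a^*$-preimage in $A$ of a ball of radius $4s$ has mass at most $Cs^d$. The mass of all such $u$ is therefore at most
$$C\Lambda^qs^{d-q}=Cc_0^{d-q}\le\tfrac14$$
for small $c_0$. Since $A_+\cup-A_+$ has mass at least $3/4$, the lower bound follows.

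For $q=d$, let $\theta$ be an affine image of $u$. Use that $a_T$ is within distance one of $a^*$ in $C^1(U)$, and extend it by nearest-point projection onto $U$. ∎

**Derivation of Theorem 3(c).** We use the classical double cover obstruction to lifting a map to an embedding. Let $k=\lfloor(d-1)/2\rfloor$, and embed $\mathbb{RP}^k$ in $\mathbb H$ by Whitney's theorem. The pullback of its normal bundle to $\mathbb S^k$ is stably trivial and has rank $d-k>k$, so it is trivial. This gives a local diffeomorphism $\Phi:\mathbb S^k\times\mathbb B^{d-k}\to\mathbb H$ with $\Phi(\omega,0)=\Phi(-\omega,0)$.

Identify its domain with an open subset of $B$, and choose a deformation $\Psi$ equal to $\Phi$ near $\mathbb S^k\times\{0\}$. Suppose $w_T$ is close enough to $\Psi$ in $C^1$. The inverse function theorem then gives a continuous map $\omega\mapsto u(\omega)$, close to $(\omega,0)$, with $w_T(u(\omega))=\Phi(\omega,0)$.

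If $q<d/2$, then $q\le k$, and the Borsuk–Ulam theorem yields $\omega$ with $\theta(u(\omega))=\theta(u(-\omega))$. These two distinct neurons have the same $(\theta,w_T)$. By (F2) they have different $a_T$. ∎

**Derivation of Corollary 4.** For $q=d$, let $\theta$ be an affine image of $u$ and set $f^t(\theta,w)=a_t(u(\theta))$. Then (3) holds on the support. Conversely, evaluate a regular solution along the trajectories of $w$. This gives a bounded solution of (2), indexed by $(\theta,u)$, with the same initial value. By Gronwall's inequality in $L^2$, it coincides with $S_t$ almost everywhere. Thus $\operatorname{err}_{f^T}=0$ almost everywhere, and Theorem 3(a) forces $q\ge d$. ∎

**Derivation of Corollary 2.** Approximate $\Psi$ in $\rho$-measure on $\mathbb H$ by a function that takes nonzero constant values $c_j$ on finitely many disjoint closed balls $B_j\subset\mathbb H$ carrying almost all its mass. Take cutoffs $\chi_j$ equal to one on $B_j$ and supported in disjoint slightly larger balls.

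First move $u$ linearly to $u+\chi_j(u)(o_j-u)$, where $o_j$ is the center of $B_j$. Then multiply by $M_j(t\chi_j(u))$, $0\le t\le1$, where $M_j$ is a smooth path of invertible matrices with $M_j(0)=\mathrm{Id}$ and $M_j(1)o_j=c_j$. Such a path exists because $d\ge2$. The result is a deformation of the identity equal to $c_j$ on $B_j$. Apply Theorem 1 and Eq. (12) of Appendix A. ∎

### 2.5 Discussions

**Diversity of the second layer.** If $\pi$ is a point mass, then $a_t(u)$ is a scalar, and that one coordinate describes the outgoing weights. The same happens in deeper i.i.d. networks with constant initial biases, by the degeneracy found in [AOY19, NP20]. Our results show that an arbitrarily narrow continuous law $\pi$ raises the worst-case count to $d$.

**The scope of the construction.** The data sets are designed, and we give no bound on their size, their labels or $T$. We make no claim about typical data. The proof does not cover the squared loss, hidden biases or untruncated Gaussian weights.

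## 3 Steering the mean field limit by the data

We prove Theorem 1 by using the output bias as a clock, which lets one data set run the fields $X_x$ in any order. Brackets of these fields then give three operations: moving the first layer alone, moving the last layer alone, and writing into the middle layer. We write the initial weight, up to sign, into the middle layer. This record then lets us move the neurons individually.

### 3.1 One data set runs any sequence of inputs

A *family* is a continuous map $p\mapsto S_p\in E$ on a compact metric space. Write $S\rightsquigarrow S'$ if $S'$ is a uniform limit of families of the form
$$e^{t_N(p)X_{x_N}}\circ\cdots\circ e^{t_1(p)X_{x_1}}(S_p),\tag{7}$$
with continuous real functions $t_j$. Since these flows are continuous, the relation is transitive. It is also closed under uniform limits of $S'$.

**Lemma 5.** *If $S_0\rightsquigarrow S'$, then $S'$ is a uniform limit of families $p\mapsto S_T$ solving (2), each with fixed $T$, fixed atoms, and masses continuous in $p$.*

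*Proof.* It suffices to treat (7). Let $\varepsilon>0$ be small. For each $j$ and each sign $\varsigma$, give mass $\varepsilon(\varsigma t_j(p))_+/2$ to each of the atoms
$$(\varsigma x_j,\ j/\varepsilon),\qquad(-\varsigma x_j,\ (j-1)/\varepsilon).$$
Put the remaining mass at $(0,(N+1)/\varepsilon)$, and let $T=N/\varepsilon$.

Since $|\dot b|\le1$, we have $b\le N/\varepsilon$ up to time $T$. The last atom has mass $1-O(\varepsilon)$, and $g(0)=0$. Hence $\dot b=1-o(1)$ uniformly as $\varepsilon\to0$. In the time $s=\varepsilon t$ we thus have $\varepsilon b\to s$. As $X_0=0$, Eq. (2) becomes
$$\frac{dS}{ds}=\sum_jt_jc_j(s)X_{x_j}(S),\qquad 
c_j=\tfrac12\Big[\ell'\Big(b-\varsigma_jg(x_j)-\tfrac{j-1}\varepsilon\Big)-\ell'\Big(b+\varsigma_jg(x_j)-\tfrac j\varepsilon\Big)\Big],$$
where $\varsigma_j=\operatorname{sign}t_j$.

We have $|c_j|\le1$, so by (F1) both $S$ and $g(x_j)$ are bounded independently of $\varepsilon$ and $p$. Therefore $c_j\to\mathbf 1_{(j-1,j)}$ in $L^1([0,N])$, uniformly in $p$. Gronwall's inequality concludes the proof. ∎

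### 3.2 Admissible fields

Let $Y$ be a smooth vector field on an open subset of $E$ or of a closed subspace of $E$. Call $Y$ *admissible* if $S\rightsquigarrow(e^{t(p)Y}S_p)_p$ for every family $S$ and every continuous $t(p)$ for which the flow is defined. Each $X_x$ is admissible.

**Lemma 6.** *The admissible fields on a given domain form a Lie algebra. A smooth locally uniform limit of admissible fields is admissible. So is the product of an admissible field with a smooth real function that is constant along its flow.*

*Proof.* Real multiples and the last assertion are changes of $t(p)$. Limits are handled by Gronwall's inequality near the compact set of limiting trajectories. For sums and brackets we use the classical product formulas. Near a compact set,
$$e^{sZ}e^{sY}S=S+s(Y+Z)(S)+O(s^2),$$
$$e^{-sZ}e^{\mp sY}e^{sZ}e^{\pm sY}S=S\pm s^2[Y,Z](S)+O(s^3).$$
Take $s=t(p)/N$ in the first formula. In the second, take $s=(|t(p)|/N)^{1/2}$ and the sign of $t(p)$. All durations are continuous in $p$, and the $N$-fold iterates converge uniformly to the required flows. ∎

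Taking finite differences, we see that all Taylor coefficients of $\lambda\mapsto X_{\lambda e}$ at zero are admissible, for every $e\in\mathbb R^d$.

Define the linear involution $\iota(w,a,\beta)=(-w(-\cdot),a(-\cdot),\beta)$. By the symmetry of $\rho$ it changes the sign of $h_x$, so $X_x\circ\iota=-\iota X_x$. A bracket of an even number of fields $X_x$, or of their Taylor coefficients, therefore commutes with $\iota$. It is tangent to
$$E_0=\{S:\ w\text{ odd},\ a\text{ even}\},$$
on which $h_x=0$ for every $x$. From now on we work on
$$\Omega=\{S\in E_0:\ \|\beta\|>0,\ \mathbb E|w|^2>0\},$$
which contains $S_0$. We abbreviate $\kappa=\|\beta\|^2$ and $\gamma(u)=\langle a(u),\beta\rangle$.

### 3.3 Moving the first layer alone

In this subsection a field of the form $(\,\cdot\,,0,0)$ is denoted by its first component. Let $\mathfrak g$ be the space of smooth odd vector fields with compact support in $\mathbb R^d\setminus\{0\}$.

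**Lemma 7.** *The following fields are admissible on $\Omega$:*

*(i) $F(w)$, where $F\in\mathfrak g$ or $F$ is a homogeneous polynomial field of odd degree at least $7$;*

*(ii) $\gamma^2\nabla\Phi(w)$, where $\Phi$ is smooth, even and compactly supported in $\mathbb R^d\setminus\{0\}$.*

*Proof.* For an odd function $V$, put $X_V=(\gamma\nabla V(w),\,V(w)\beta,\,\mathbb E[aV(w)])$. We have $\sigma(h)=h+O(h^3)$ and $\sigma'(h)=1+O(h^2)$. So at points of $E_0$, the field $X_x$ and its first derivative agree with those of $X_V$ for $V(w)=\sigma(w\cdot x)$. On $E_0$ the last component of $X_V$ vanishes, and
$$DX_{\tilde V}\,X_V=\Big(\kappa V\nabla\tilde V+\gamma^2\nabla^2\tilde V\,\nabla V,\ \ \gamma(\nabla V\cdot\nabla\tilde V)\beta,\ \ \mathbb E[V\tilde V]\beta+\mathbb E[a\gamma\,\nabla V\cdot\nabla\tilde V]\Big).$$
The last two components are symmetric in $V,\tilde V$. The bracket therefore moves only $w$, with velocity
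$$Y(V,\tilde V)=\kappa(V\nabla\tilde V-\tilde V\nabla V)+\gamma^2(\nabla^2\tilde V\,\nabla V-\nabla^2V\,\nabla\tilde V).\tag{8}$$

All odd Taylor coefficients of $\tanh$ are nonzero, and powers of linear forms span the homogeneous polynomials. Hence (8) is admissible for all odd polynomials $V,\tilde V$.

For a unit vector $e$, $z=w\cdot e$ and odd $i,j$,
$$Y(z^i,z^j)=(j-i)\big(\kappa z^{i+j-1}+ij\,\gamma^2z^{i+j-3}\big)e .$$
Let $k\ge8$ be even. The pairs $(1,k-1)$ and $(3,k-3)$ have different products, so $\kappa z^{k-1}e$ and $\gamma^2z^{k-3}e$ are separately admissible. Thus, for even homogeneous polynomials $\Phi$, the field $\kappa\nabla\Phi$ is admissible if $\deg\Phi\ge8$, and $\gamma^2\nabla\Phi$ is admissible if $\deg\Phi\ge6$.

If $V$ is homogeneous of odd degree at least $7$, then
$$Y(V,w_i)=2\kappa Ve_i-\kappa\nabla(w_iV)-\gamma^2\nabla\partial_iV .$$
So $\kappa Ve_i$ is admissible, and we may divide by the conserved factor $\kappa$.

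Finally, a smooth function vanishing near zero is a $C^{m+1}$-limit, on balls, of polynomials of the same parity that are divisible by $|w|^6$. Lemma 6 gives the remaining cases. ∎

### 3.4 Moving the last layer alone

Fix a unit vector $e$, and write $z=w\cdot e$ and $H=\mathbb E[az]$. Expanding (1) gives $X_{\lambda e}=\lambda P-\frac{\lambda^3}3Q+O(\lambda^5)$, where
$$P=(\gamma e,\ z\beta,\ H),$$
$$Q=\Big(3\big(z^2\gamma+\langle a,\beta H^2\rangle\big)e,\ \ z^3\beta+3z\beta H^2,\ \ \mathbb E[az^3]+H^3\Big).$$
The field $Z_e=[P,[P,[P,Q]]]$ is admissible on $\Omega$. It depends on $w$ only through $z$, and moves $w$ only along $e$.

**Lemma 8.** *The field $(0,0,-\beta^3/2)$ is admissible on $\Omega$. Its flow replaces $\beta$ by $\tau_s(\beta)=\beta/\sqrt{1+s\beta^2}$.*

*Proof.*

*Step 1: freezing the first layer.* Take a unit vector $e'\perp e$ and put $\tilde z=(w\cdot e')^7$. By Lemma 7, the shear $\Sigma_\lambda:w\mapsto w+\lambda\tilde ze$ is an admissible flow. Since $Z_e$ does not change $\tilde z$, the map $\Sigma_{-\lambda}e^{tZ_e}\Sigma_\lambda$ is the flow of $S\mapsto Z_e(\Sigma_\lambda S)$. This field is admissible and polynomial in $\lambda$. By interpolation, each of its coefficients is admissible.

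Say that a field has weight $j$ if its first component is homogeneous of degree $j+1$ in $z$, and the other two are homogeneous of degree $j$. Weights add under brackets. Let $\bar P,\bar Q$ be $P,Q$ with their first components deleted. They have weights $1$ and $3$, while the deleted parts have weights $-1$ and $1$.

Hence $Z_e$ equals $\bar Z=[\bar P,[\bar P,[\bar P,\bar Q]]]$, which has degree $6$ in $z$, plus terms of degree at most $5$. The coefficient of $\lambda^6$ is therefore $\bar Z$ with $z$ replaced by $\tilde z$.

*Step 2: computing $\bar Z$.* Its $a$-component is an odd function of $u$, as are those of $\bar P$ and $\bar Q$. It is also even, by tangency to $E_0$, so it vanishes.

For the $\beta$-component, fix $v$ and split $\bar Q$ into its linear and cubic parts in $(a,\beta)$. The linear part and $\bar P$ are symmetric, block off-diagonal operators on $L^2(\rho)\times\mathbb R$. Their bracket of length four is antisymmetric and block diagonal, so its $\beta$-component is zero.

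For the cubic part use the coordinates $(H,\beta)$, with $\nu=\mathbb E\tilde z^2$. The two fields are $(\nu\beta,H)$ and $(C_1,C_2)=(3\nu\beta H^2,H^3)$. With $\mathcal D=\nu\beta\partial_H+H\partial_\beta$, the $\beta$-component of the bracket is
$$\mathcal D^3C_2-3\mathcal D^2C_1+3\nu\mathcal DC_2-\nu C_1 .$$
At $H=0$ this equals $6\nu^3\beta^3-18\nu^3\beta^3$.

So $(0,0,-12\nu^3\beta^3)$ is admissible. Sum over $e'=e_1,\dots,e_d$ and divide by the resulting positive conserved factor. ∎

For $s\ge0$, put $\gamma_s(u)=\langle a(u),\tau_s(\beta)\rangle$. Each $\gamma_s$ is a different linear measurement of the outgoing weights.

**Lemma 9.** *If $\varphi$ is a polynomial in finitely many of the $\gamma_s^2$, and $F\in\mathfrak g$, then $(\varphi F(w),0,0)$ is admissible on $\Omega$.*

*Proof.* Conjugating Lemma 7(ii) by the flow of Lemma 8 shows that $\gamma_s^2\nabla\Phi$ is admissible. We induct on the degree of a monomial $\varphi$. Degree zero is Lemma 7(i).

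By a partition of unity, assume that $F$ is supported in $B\cup-B$, for a closed ball $B$ not containing zero. Choose $\Phi_1,\Phi_2$ as in Lemma 7(ii), equal to $w_1$ and $w_1^2/2$ near $B$. Let $G\in\mathfrak g$ solve $G+G_1e_1=F$, and let $\tilde G$ be the odd extension of $w_1G|_B$. None of these fields moves $a$ or $\beta$. Since $[e_1,w_1G]-[w_1e_1,G]=G+G_1e_1$, we get
$$[\gamma_s^2\nabla\Phi_1,\varphi\tilde G]-[\gamma_s^2\nabla\Phi_2,\varphi G]=\gamma_s^2\varphi F .\qquad∎$$

### 3.5 Writing into the middle layer

**Lemma 10.** *At a state of $\Omega$ with $a\equiv\mu$, where $\gamma$ is constant, the $a$-component of $Z_e$ is $z(u)^2\zeta(\beta)$ plus a term independent of $u$, with*
$$\zeta(\beta)=6\gamma\big(\mu\gamma-(6\kappa+\mu^2)\beta\big)\in C(I).\tag{9}$$

*Proof.* The vector $Z_e(S)$ is the third derivative at $t=0$ of $(De^{tP}(S))^{-1}Q(e^{tP}S)$. Under $e^{tP}$, each neuron follows the linear system
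$$\dot z=\langle a,\beta_t\rangle,\qquad\dot a=z\beta_t,$$
whose propagator we call $L_t$. By the symmetry $\iota$, the function $\beta_t$ is even in $t$. Thus $\beta_t=\beta+t^2\beta''/2+O(t^4)$, where $\beta''=\mathbb E[z^2]\beta+\mu\gamma$.

The terms of $Q$ containing $H$, and the effect of varying $\beta_t$, contribute expressions linear in $(z(u),a(u))$ with coefficients independent of $u$. Up to such expressions, the neuron's component of the pulled-back field is $L_t^{-1}(\dot\xi,\xi\beta_t)$, where $\xi=z_t^3$.

Solving the linear system backward shows that the $a$-component of $L_t^{-1}(\bar z,\bar a)$ is
$$\bar a-t\bar z\beta+\tfrac{t^2}2\langle\bar a,\beta\rangle\beta-\tfrac{t^3}6\bar z(\kappa\beta+\beta'')+O(t^4).$$
Write $\xi=\sum_j\xi_jt^j$. After substitution, the coefficient of $t^3$ is
$$-2\xi_3\beta+\tfrac13\xi_1(\kappa\beta+\beta'').\tag{10}$$

Solving forward gives
$$z_t=z+\gamma t+\tfrac12\kappa zt^2+\tfrac16(\kappa\gamma+\langle a,\beta''\rangle)t^3+O(t^4).$$
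Hence $\xi_1=3z^2\gamma$ and $\xi_3=\gamma^3+\frac12z^2(7\kappa\gamma+\langle a,\beta''\rangle)$. The coefficient of $z^2$ in (10) is therefore
$$-6\kappa\gamma\beta+\gamma\beta''-\langle a,\beta''\rangle\beta=\mu\gamma^2-(6\kappa+\mu^2)\gamma\beta .$$
Multiplying by $3!$ gives (9). The omitted terms are affine in $z(u)$. Since the whole component is even in $u$, they are constant. ∎

**Lemma 11.** *Let $N=d(d+1)/2$. There are $s_1',\dots,s_N'\ge0$ and states $S^*=(w^*,a^*,\beta^*)\in\Omega$, arbitrarily close to $S_0$, such that $S_0\rightsquigarrow S^*$ and, at $S^*$, the map $(\gamma_{s_1'}^2,\dots,\gamma_{s_N'}^2)$ is an embedding of $A/\{\pm1\}$ into $\mathbb R^N$.*

*Proof.* Choose $s_0>0$ such that $\int\tau_s\,d\pi\ne0$ for $s\in[0,s_0]$. The functions $\tau_s$, $s\in[0,s_0]$, are linearly independent in $L^2(\pi)$. Indeed, a combination $\sum_i\lambda_i\tau_{s_i}$ that vanishes on the infinite compact set $I$ vanishes on $\mathbb R$, by analyticity. Its Taylor series at zero then gives $\sum_i\lambda_is_i^k=0$ for all $k\ge0$, so all $\lambda_i$ vanish.

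By (9), $\zeta(\tau_s)$ is a nonzero multiple of $\tau_s$ plus a constant. The projections of these functions onto the closed span of the $\tau_s$ thus span an infinite-dimensional space. We can therefore choose $s_i,s_j'\in[0,s_0]$ such that the $N\times N$ matrix
$$M_{ji}=\langle\tau_{s_j'},\zeta(\tau_{s_i})\rangle$$
is invertible. Choose also unit vectors $\bar e_1,\dots,\bar e_N$ such that the functions $\psi_i(u)=(u\cdot\bar e_i)^2$ span the quadratic forms. Then $\psi=(\psi_i)$ embeds $A/\{\pm1\}$.

For $i=1,\dots,N$ in turn, apply $\tau_{s_i}$ to $\beta$, run $Z_{\bar e_i}$ for a small time $\delta$, and apply $\tau_{s_i}^{-1}$. Each of these steps is an admissible flow. Each triple depends smoothly on $\delta$ and on the state, and is the identity at $\delta=0$. The final state is thus $S^*=S_0+O(\delta)$, and Lemma 10 gives
$$a^*(u)-a^*(0)=\delta\sum_i\psi_i(u)\,\zeta(\tau_{s_i})+O(\delta^2)\quad\text{in }C^m .$$

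Let $\Gamma=(\gamma_{s_j'})_j$ at $S^*$. It is even, and $(\Gamma-\Gamma(0))/\delta\to M\psi$ in $C^1$. Embeddings of a compact manifold are $C^1$-open, so $\Gamma$ embeds $A/\{\pm1\}$ for small $\delta$. Its coordinates are close to the nonzero numbers $\mu\int\tau_{s_j'}d\pi$, so squaring them preserves this property. ∎

### 3.6 Derivation of Theorem 1

Fix $S^*$ from Lemma 11 with $|w^*(u)-u|<r$ on $A$. It does not depend on $\Psi$ or $\epsilon$. An embedding of a compact manifold is bi-Lipschitz, and each $\gamma_s^2$ is a Lipschitz function of $a^*(u)$. This proves (4).

Join $w^*$ linearly to the identity, and continue along the given path to $\Psi$. After reparametrization we obtain a $C^1$ path $t\mapsto\Psi_t\in C^m(A)$, $0\le t\le1$, of odd maps without zeros, continuous in the parameter $p$. Let $\chi$ be an even cutoff, compactly supported away from zero and equal to one near all values of these maps. Put
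$$F_{ij}(w)=\chi(w)\,w_je_i\in\mathfrak g,\qquad\varphi_{ij}(t,u)=\frac{(\partial_t\Psi_t)_i\,(\Psi_t)_j}{|\Psi_t|^2}.$$
Then $\varphi_{ij}$ is even in $u$, and on $A$ the path $\Psi_t$ solves
$$\dot w=\sum_{i,j}\varphi_{ij}(t,u)F_{ij}(w).\tag{11}$$

By Lemma 11, every even $C^m$ function on $A$ is a $C^m$ function of $(\gamma_{s_j'}^2)_j$. It is hence a $C^m$-limit of polynomials in these variables. Using a partition of unity in $(t,p)$, approximate each $\varphi_{ij}$ uniformly in $C^m(A)$ by such a polynomial, with coefficients continuous in $(t,p)$.

The modified Eq. (11) is defined on all of $U$. Its solution from $w^*$ exists on $[0,1]$, because the $F_{ij}$ have compact support. By Gronwall's inequality it ends as close to $\Psi$ in $C^m(A)$ as we wish.

Its right-hand side is a finite sum of the fields of Lemma 9, with coefficients continuous in $(t,p)$. Divide $[0,1]$ into short intervals and run these fields one after another on each. This approximates its endpoint uniformly by compositions of admissible flows, all of which fix $(a^*,\beta^*)$. We conclude that
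$$S_0\rightsquigarrow S^*\rightsquigarrow(w,a^*,\beta^*)\qquad\text{with}\qquad\|w-\Psi\|_{C^m(A)}\le\epsilon/2$$
for all $p$. Lemma 5 supplies the data sets. ∎

## Appendix A. From the finite network to the mean field limit

Convergence results of this kind are known [SS19, NP20, PN21]. We include the short argument for our setting. Let $w_i^k$ be the $i$-th row of $\boldsymbol W_1$ after $k$ steps. For a fixed data set, fixed $T$ and $\alpha\le1$, we claim
$$\mathbf E\max_{k\le T/\alpha}\frac1{n_1}\sum_i|w_i^k-w_{k\alpha}(u_i)|^2\le C\Big(\frac1{n_1}+\frac1{n_2}+\alpha\Big),\tag{12}$$
where $\mathbf E$ averages over the initialization and the samples.

**Step 1.** Compare SGD with the weights
$$w_t(u_i),\qquad(\boldsymbol W_2^0)_{ji}-\mu+a_t(u_i)(v_j),\qquad\beta_t(v_j),\qquad b_t .$$
As in (F1), every entry of either system is bounded by a constant up to time $T$. Measure each layer by the root mean square of its entries. On this bounded box, the sample updates divided by $\alpha$ are bounded and Lipschitz, uniformly in the widths.

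**Step 2.** Consider the comparison weights. Given $v_j$, the $j$-th pre-activation is an average of $n_1$ independent bounded variables with mean $h_x(v_j)$. After the pre-activations are replaced by these means, the output is an average of $n_2$ independent bounded variables. So is the backward signal at neuron $i$, given $u_i$. The comparison weights therefore solve the finite network's population gradient flow up to an error of mean square $O(1/n_1+1/n_2)$.

**Step 3.** The accumulated sampling noise is a martingale. By Doob's inequality, its maximal squared norm has expectation $O(\alpha)$. The time discretization error is $O(\alpha)$. Gronwall's inequality gives (12). ∎
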